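# Online censored quantile regression at low quantile levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how low the quantile level $\tau$ can be in the online censored quantile regression of Deng, Li, Sun and Zhang (2025), whose weight matrices come from resampling least squares. The data are $N$ observations in batches of size $n$. We assume bounded covariates, a Weibull-type lower tail, an early censoring hazard of at most the order of the event hazard, and standard normal resampling without Monte Carlo error. For $n^{-1+\delta}\le\tau\le n^{-1/2-\delta}$ with $N\tau^3\to0$, the online estimator is equivalent to the full-data estimator if $\tau\gg(nN)^{-1/4}$. Equivalence fails once $\tau$ is below this value by an explicit power of $\log n$. In the intercept-only model, the critical power is exactly $1/\log4$. In that model, below $N^{-1/2}$, there are infinitely many phases in which the estimator converges at the rate of a single batch, with limit equal to a normal variable times a product of independent uniform variables. Storage is not the obstacle: a different one-pass estimator, storing $O(p^2)$ numbers for $p$ coefficients, matches the full-data estimator whenever $N\tau\to\infty$ and $N\tau^3\to0$.

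## 1 Introduction

Regression quantiles (Koenker and Bassett, 1978) allow covariates to act differently on early and late failures. For right-censored data, Portnoy (2003) and Peng and Huang (2008) estimate them along a grid that starts from the lowest levels. These levels describe early failures and are of interest in their own right. For uncensored data, Chernozhukov (2005) showed that regression quantiles remain asymptotically normal as $\tau\to0$, provided $N\tau\to\infty$.

When data arrive in batches, renewable estimation replaces the past by a point estimate and a curvature matrix (Luo and Song, 2020). Chen, Liu and Zhang (2019), Jiang and Yu (2022) and Wei et al. (2026) studied online quantile regression. Volgushev, Chao and Cheng (2019) gave nearly sharp limits on the number of subsamples in divide-and-conquer estimation. For censored data, Deng et al. (2025) kept the Peng–Huang objective unsmoothed and avoided bandwidth selection by using the resampling least squares (ReLS) of Zeng and Lin (2008). More recently, Huang et al. (2026) proposed a smoothed one-step method. Except for Deng et al., these works keep the level fixed or in a fixed compact subset of $(0,1)$.

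Deng et al. state their theorems on an interval $(0,\tau_K]$, and their mesh condition places grid points below $n^{-1/2}$. A step function cannot approximate an unbounded coefficient function uniformly. The meaningful question is therefore at which grid levels the online estimator matches the oracle, that is, the Peng–Huang estimator computed from all the data.

This work locates that boundary under conditions (C1)–(C4) of Section 3. Put $L=1/(n\tau^2)$. We show that in a long stream the first batch is weighted as if it were $L$ batches, up to logarithmic factors. About $L^2$ batches are needed to make its error negligible, which gives the threshold $(nN)^{-1/4}$. This is a *lower* bound on the number of batches, whereas the usual restrictions are upper bounds. To our knowledge, neither the threshold nor the accompanying limit laws have appeared before.

Two facts drive the result. First, an unsmoothed fit can pass exactly through an observation, and ReLS treats that observation as evidence of a very large density. Second, the probability of such a contact in a batch is asymptotically the trace of the learning rate in that batch. Contacts therefore form a Poisson process when time is measured by accumulated learning, and each contact suppresses further learning in one direction. The need to discard zero residuals in sparsity estimation is classical (Koenker, 2005). The second fact is related to the degrees-of-freedom identity of Li, Liu and Zhu (2007). Our contribution is the analysis of the feedback between the two.

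Section 2 reviews the estimator. Section 3 gives the threshold and the limit laws. Section 4 constructs a one-pass estimator for lower levels, and Section 5 discusses the scope of the results. The proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Review of the online estimator

Let $T$ be the event time and $T_c$ the censoring time, conditionally independent given $Z\in\mathbb R^p$. The first coordinate of $Z$ is one. Put $Y=\log\min(T,T_c)$. Let $Y^*=Y$ if $T\le T_c$, and $Y^*=\infty$ otherwise. The conditional $u$th quantile of $\log T$ is $Z^{\rm T}\beta_0(u)$.

The observations are independent and identically distributed, and arrive in $B\ge2$ batches of size $n$, so that $N=nB$. Take any grid $0=\tau_0<\dots<\tau_k=\tau$. Write $\beta_0=\beta_0(\tau)$ and $H(u)=-\log(1-u)$. The Peng–Huang fit $\tilde\beta_b=\tilde\beta_b(\tau)$ in batch $b$ minimizes

$$
\mathcal L_b(\beta)=\sum_i(Z_i^{\rm T}\beta-Y_i^*)_+-Q_b^{\rm T}\beta,\qquad
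Q_b=\sum_iZ_i\sum_{r<k}1\{Y_i\ge Z_i^{\rm T}\tilde\beta_b(\tau_r)\}\{H(\tau_{r+1})-H(\tau_r)\}.
$$

Sums over $i$ run over the batch, and the indicator equals one for $r=0$. We take a basic solution, as the Barrodale–Roberts algorithm does, so the fit interpolates $p$ observations with linearly independent covariates. The oracle $\tilde\beta_{\rm or}$ applies the same procedure to all $N$ observations.

The estimator of Deng et al. starts from $\hat\beta_1=\tilde\beta_1$ and continues with

$$
\hat\beta_b=\arg\min_\beta\Big\{\tfrac12(\beta-\hat\beta_{b-1})^{\rm T}G_{b-1}(\beta-\hat\beta_{b-1})+\mathcal L_b(\beta)\Big\}.\tag{1}
$$

In their notation, $G_b=N_b\widehat\Gamma_{N_b}(\tau)$. The intended value of $G_b$ is $nb\Gamma$, where $\Gamma=E\{ZZ^{\rm T}f(Z^{\rm T}\beta_0\mid Z)\}$ and $f$ is the conditional subdensity of $Y^*$.

### 2.2 The resampled weights

ReLS evaluates the gradient of the objective in (1) at $\hat\beta_b+h_b\xi$, for many independent vectors $\xi$, and regresses it on $h_b\xi$. Deng et al. use $h_b=(nb)^{-1/2}$ and implement the method with standard normal $\xi$. We take $\xi$ standard normal and allow

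$$
h_b=(nb)^{-\gamma},\qquad 0<\gamma\le1/2 .
$$

**Proposition 1.** *As the number of resamples tends to infinity, the ReLS update converges to*

$$
G_b=G_{b-1}+\sum_i\frac{Z_iZ_i^{\rm T}}{h_b\|Z_i\|}\,\varphi\Big(\frac{Y_i^*-Z_i^{\rm T}\hat\beta_b}{h_b\|Z_i\|}\Big),\qquad G_0=0,\tag{2}
$$

*where $\varphi$ is the standard normal density.*

This follows from the law of large numbers and the identity $E\{\xi1(z^{\rm T}\xi\ge a)\}=z\varphi(a/\|z\|)/\|z\|$. From now on, the online estimator means the recursion (1)–(2).

## 3 Asymptotic Properties

### 3.1 The lowest efficient level

Define

$$
L=n^{-1}\tau^{-1/(1-\gamma)},\qquad J=\frac{\log\log n}{\log(1/\gamma)} .
$$

The law of an observation and the dimension $p$ are fixed, while $\tau$, $B$ and the grid may depend on $n\to\infty$. We use the following conditions.

- **(C1)** $Z$ is bounded and $E(ZZ^{\rm T})$ is positive definite.
- **(C2)** Let $F_T$ and $f_T$ be the conditional distribution function and density of $\log T$. For some $u_0\in(0,1)$, uniformly over $y\le z^{\rm T}\beta_0(u_0)$ and $z$, the ratio $f_T/F_T$ is bounded away from zero and infinity, and $\log f_T$ is Lipschitz in $y$.
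- **(C3)** On the same region, the conditional censoring hazard is at most a constant times the conditional event hazard.
- **(C4)** For some $\delta>0$, $n\tau\ge n^\delta$ and $L\ge n^\delta$. In addition, $N\tau^3\to0$.

Condition (C2) covers Weibull and log-logistic location–scale models. Condition (C3) holds, for example, for exponential event times with uniform or exponential censoring, or whenever censoring starts after a positive time. For $\gamma=1/2$, the first part of (C4) places $\tau$ between $n^{-1}$ and $n^{-1/2}$ with polynomial margins. Each batch therefore gives a consistent estimate on its own. The requirement $N\tau^3\to0$ makes the errors from the grid and the batchwise risk sets negligible. It follows from the first part of (C4) whenever $B\le L^2$.

Under these conditions the errors of $\tilde\beta_1$ and $\tilde\beta_{\rm or}$ have exact orders $(n\tau)^{-1/2}$ and $(N\tau)^{-1/2}$. An estimator is *oracle equivalent* if it differs from $\tilde\beta_{\rm or}$ by $o_P\{(N\tau)^{-1/2}\}$. The weight retained by the first batch is the random matrix

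$$
\Pi=(I-nG_{B-1}^{-1}\Gamma)\cdots(I-nG_1^{-1}\Gamma).
$$

**Theorem 1.** *Under (C1)–(C4),*

$$
\hat\beta_B-\beta_0=\Pi(\tilde\beta_1-\beta_0)+(I-\Pi)(\tilde\beta_{\rm or}-\beta_0)+o_P\big\{\|\Pi(\tilde\beta_1-\beta_0)\|+(N\tau)^{-1/2}\big\}.\tag{3}
$$

*Fix $a>p/\log(1/\gamma)$. Then $\|\Pi\|=O_P\{\min(1,L/B)\}$, and with probability tending to one every singular value of $\Pi$ exceeds $\min(1,L/B)(\log n)^{-a}$. Moreover:*

*(i) If $B/L^2\to\infty$, then $\hat\beta_B$ is oracle equivalent.*

*(ii) If $B\le L^2(\log n)^{-2a}$, it is not. If also $B\to\infty$, then $(N\tau)^{1/2}\|\hat\beta_B-\beta_0\|\to\infty$ in probability.*

Since $B/L^2=nN\tau^{2/(1-\gamma)}$, the threshold is $\tau=(nN)^{-(1-\gamma)/2}$ up to a logarithmic factor. For $\gamma=1/2$ it is $(nN)^{-1/4}$, and it lies within (C4) whenever $B=n^s$ with $0<s<2$. A smaller fixed $\gamma$ lowers the threshold, but leaves it above $(nN)^{-1/2}$.

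### 3.2 Limit laws

The determinant of $\Pi$ has limit laws that do not depend on the covariate, event or censoring distributions.

**Theorem 2.** *Assume (C1)–(C4), and let $U_1,U_2,\dots$ be independent uniform variables on $(0,1)$.*

*(i) Suppose $\log B/\log L\to\kappa$. If $\kappa<1-\gamma$, then $\Pi\to I$ in probability. If $1-\gamma^j<\kappa<1-\gamma^{j+1}$ for an integer $j\ge1$, then*

$$
\det\Pi\ \Rightarrow\ U_1U_2\cdots U_{pj},
$$

*and $\det\Pi$ is asymptotically independent of the first batch.*

*(ii) If $B\ge L$, then*

$$
\frac{\log\det\Pi-p\log(L/B)+pJ}{\sqrt{pJ}}\ \Rightarrow\ N(0,1).
$$

When $p=1$, this determines the behavior of the estimator itself.

**Corollary 1.** *Assume (C1)–(C4) and $p=1$.*

*(i) In the setting of Theorem 2(i), with $j=0$ when $\kappa<1-\gamma$,*

$$
\Gamma\sqrt{n/\tau}\,(\hat\beta_B-\beta_0)\ \Rightarrow\ W\,U_1\cdots U_j ,
$$

*where $W$ is standard normal and independent of the $U_i$.*

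*(ii) The estimator is oracle equivalent if and only if*

$$
\{\log(\sqrt B/L)+J\}/\sqrt J\to+\infty .
$$

For $\gamma=1/2$, part (ii) places the threshold at

$$
\tau=(nN)^{-1/4}(\log n)^{-1/\log4+o(1)} .
$$

The table illustrates the phases for $p=1$, $\gamma=1/2$, $B=n^{1/2}$ and $\tau=n^{-\alpha}$. In every row the oracle is asymptotically normal with error of order $(N\tau)^{-1/2}$.

| Range of $\alpha$ | Order of the online error | Behavior |
|---|---|---|
| $(1/2,\,5/8)$ | $(N\tau)^{-1/2}$ | oracle equivalent |
| $(5/8,\,3/4)$ | $(n\tau)^{-1/2}(L/B)(\log n)^{-1/\log2+o_P(1)}$ | first-batch error dominates |
| $(3/4,\,11/14)$ | $(n\tau)^{-1/2}$ | successive phases $j\ge3$ |
| $(11/14,\,5/6)$ | $(n\tau)^{-1/2}$ | limit $WU_1U_2$ |
| $(5/6,\,1)$ | $(n\tau)^{-1/2}$ | limit $WU_1$ |

## 4 A One-Pass Estimator for Lower Levels

The threshold is not imposed by limited storage. The following construction combines two standard devices, projected stochastic gradient descent (Nemirovski et al., 2009) and a one-step correction (compare Chen, Liu and Zhang, 2019). It approaches $\tau$ through a geometric sequence of levels.

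Let $N$ and $\tau$ be given, and put $\nu=N\tau$ and $N_0=\lceil N\nu^{-1/10}\rceil$. Fix a small constant $u_1$, a large constant $R$, and then a large constant $R'$.

1. Start from zero. Visit the levels $u=2^j\tau\le u_1$, $j\ge0$, in decreasing order. At each level take $\lceil N_02^{-j/2}\rceil$ gradient steps on fresh observations. The $i$th step has size $R'/(ui)$ and gradient $Z\{1(Y^*\le Z^{\rm T}\beta)-u\}$. Project onto the ball of radius $R$ around the starting point for that level. Call the final value $\bar\beta$.
2. With $w=\nu^{-3/10}$, let $\hat\Gamma$ be the average of $ZZ^{\rm T}1(|Y^*-Z^{\rm T}\bar\beta|\le w)/(2w)$ over the next $N_0$ observations.
3. Let $\bar S$ be the average of $Z\{1(Y^*\le Z^{\rm T}\bar\beta)-\tau\}$ over the remaining observations. Return $\check\beta=\bar\beta-\hat\Gamma^{-1}\bar S$.

This procedure reads each observation once and stores $O(p^2)$ numbers.

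**Theorem 3.** *Assume (C1)–(C3), $N\tau\to\infty$ and $N\tau^3\to0$. For suitable constants $u_1,R,R'$, which depend on the model but not on $N$ or $\tau$, the estimator $\check\beta$ is oracle equivalent.*

When $N\tau$ stays bounded, only $O_P(1)$ events fall below the quantile. Theorem 3 thus reaches the lower end of the range where a normal approximation applies.

## 5 Discussion

Our results do not contradict the fixed-level conclusions of Deng et al. They show how far those conclusions extend toward zero. With $n=1000$ and $B=40$, the largest design in their simulations, $(nN)^{-1/4}$ is about $0.013$, while $1/N=0.000025$. This comparison ignores constants, and we have not studied finite-sample performance.

Several cases remain open. For $p\ge2$, the two parts of Theorem 1 differ by a power of $\log n$. Closing that gap would require information about $\Pi$ beyond its determinant. We have analyzed exact minimizers, equal batch sizes and infinitely many resamples. We have not analyzed the recursion for bounded $n\tau$, or for perturbations whose scale depends on the level.

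## Supplementary Material

### A. Notation and lemmas

The positive constants $c$ and $C$ may change between lines. An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$. We write "whp" for "with probability tending to one". A batch fit that does not exist is defined arbitrarily.

Put $\ell=n\tau$, $e_i=Y_i^*-Z_i^{\rm T}\beta_0$ and $f_Z=f(Z^{\rm T}\beta_0\mid Z)$. Conditions (C2) and (C3) give $f_Z\asymp\tau$, and the conditional density of $e$ at a bounded $r$ is $f_Z\{1+O(|r|)\}$. They also give

$$
\Pr(e\le0\mid Z)=\tau+O(\tau^2),\qquad \Pr(Y<y\mid Z)\le C\Pr(Y^*<y\mid Z)\quad\text{for all }y.\tag{4}
$$

The matrix $A=(\Gamma/\tau)^{1/2}$ and its inverse are bounded. We use the coordinates

$$
z_i=A^{-1}Z_i,\quad x_b=A(\hat\beta_b-\beta_0),\quad x_{\rm or}=A(\tilde\beta_{\rm or}-\beta_0),\quad q_b=A^{-1}Q_b,\quad g_b=A^{-1}G_bA^{-1}/\ell .
$$

Then $nE(f_Zzz^{\rm T})=\ell I$, and the intended value of $g_b$ is $bI$. Set

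$$
S_b(x)=\sum_iz_i1(e_i\le z_i^{\rm T}x)-q_b,\qquad \bar q=\ell Ez,
$$

and let $\zeta_b$ be $\sum_iz_i\{1(e_i\le0)-\tau\}$ minus its mean. Finally, define

$$
m_b=\frac1{\ell h_b}=b^\gamma L^{1-\gamma},\qquad v_b=\frac b{m_b}=\Big(\frac bL\Big)^{1-\gamma},\qquad \lambda_b=\operatorname{tr}g_{b-1}^{-1},\qquad \Lambda_b=\sum_{j=2}^b\lambda_j .
$$

Condition (C4) implies $n^\delta\le L\le n$, $m_1\ge n^{\delta/2}$, $\tau\sqrt n\le n^{-\delta/2}$, and eventually $B\le n^2$.

Write $r_i=e_i-z_i^{\rm T}x_b$. An observation with $r_i=0$ is a *contact*. Almost surely a batch has at most $p$ contacts. With $K_i(u)=\varphi(u/\|Z_i\|)/\|Z_i\|$, equation (2) becomes

$$
g_b=g_{b-1}+m_b\sum_{r_i=0}K_i(0)z_iz_i^{\rm T}+m_bV_b,\qquad V_b=\sum_{r_i\ne0}K_i(r_i/h_b)z_iz_i^{\rm T}.\tag{5}
$$

**Lemma 1.** *(a) With overwhelming probability, all fits in batch $b$ exist,*

$$
q_b=\tau\sum_iz_i+O(\ell\tau),\qquad \|q_b-\bar q\|\le n^{-c},
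$$

*and $S_b(x)=\ell x+O(\ell\|x\|^2+\ell^{1/2}\log n)$ uniformly for $\|x\|\le1$.*

*(b) We have*

$$
x_1=-\zeta_1/\ell+o_P(\ell^{-1/2}),\qquad x_{\rm or}=-\sum_{b\le B}\zeta_b/(B\ell)+o_P\{(B\ell)^{-1/2}\}.
$$

*For the second expansion, (C4) can be replaced by $N\tau\to\infty$ and $N\tau^3\to0$.*

*(c) Whp, $J^{-1}m_1I\preceq g_1\preceq Cm_1I$.*

*Proof.* (a) We argue by induction along the grid. The intercept coordinate of the optimality condition shows that at most $nH(\tau)\le2\ell$ events lie strictly below a fitted hyperplane. By the relative Vapnik–Chervonenkis inequalities (Vapnik, 1998), with overwhelming probability all half-space counts and their expectations bound each other up to a factor of two and an additive $O(\log^2n)$. By (4), only $O(\ell+\log^2n)$ observations therefore lie strictly below the hyperplane. Hence the linear coefficient at the next level $\tau_r$ is

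$$
H(\tau_r)\Big\{\sum_iZ_i+O(\ell+\log^2n)\Big\}.\tag{6}
$$

The next objective is coercive. Indeed, in a unit direction $d$ with $E(Z^{\rm T}d)_+$ sufficiently small, (C1) gives $EZ^{\rm T}d\le-c$, so the linear term increases. In all other directions the sum of positive parts has asymptotic slope at least $cn$, which dominates (6).

This proves existence and the first bound. The second follows from Hoeffding's inequality and $\tau\sqrt n\le n^{-\delta/2}$. The last follows from Talagrand's inequality for a bounded VC-type class with variances $O(\tau)$ (Giné and Guillou, 2001).

(b) For fixed $t$, a mean and variance calculation shows that the batch objective at $x=t\ell^{-1/2}$, minus its value at zero, equals $t^{\rm T}\zeta_1/\ell^{1/2}+\|t\|^2/2+o_P(1)$. The convexity argument of Pollard (1991) gives the expansion. The same argument applies with $N$ in place of $n$, because the error from (4) and (6) is $O\{\tau(N\tau+\log^2N)\}=o\{(N\tau)^{1/2}\}$.

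By the Lindeberg theorem, $\zeta_1/\ell^{1/2}$ is asymptotically normal, with covariance eigenvalues bounded above and below. In particular, $\ell^{1/2}\|x_1\|$ is bounded away from zero and infinity in probability.

(c) We count possible bases, as in Koenker and Bassett (1978). For a set $\mathcal I$ of $p$ indices with nonsingular design $z_{\mathcal I}$, let $x(\mathcal I)$ interpolate those observations. For fixed $M$, a change of variables gives

$$
\Pr\{\|x(\mathcal I)\|\le M\ell^{-1/2}\mid z_{\mathcal I}\}\le C_M|\det z_{\mathcal I}|\,\tau^p\ell^{-p/2}.
$$

On the event in (a), optimality of $x(\mathcal I)$ requires

$$
\Big\|\sum_{i\notin\mathcal I}z_i[1\{e_i\le z_i^{\rm T}x(\mathcal I)\}-\tau]\Big\|\le C.
$$

Given the basis, the summands are independent and bounded, with covariance at least $c\tau I$. Their characteristic function has modulus at most $\exp(-c\tau\|t\|^2)$ near zero. Esseen's (1968) inequality bounds the probability of a ball of fixed radius by a constant times the integral, near zero, of the modulus of the characteristic function of the sum. The displayed event thus has probability at most $C\ell^{-p/2}$.

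Summing over at most $n^p$ bases shows that the probability of $\|x_1\|\le M\ell^{-1/2}$ together with a basis determinant smaller than $\epsilon$ in absolute value is at most $C_M\epsilon+o(1)$. Since $J\to\infty$, the lower bound follows from (5).

Repeat the count with one further observation within $h_1\log n$ of the fitted hyperplane. This adds a factor $C\ell h_1\log n=C\log n/m_1\to0$. Thus $V_1=o_P(1)$, which gives the upper bound. ∎

For $b\ge2$, call a contact *$\epsilon$-useful* if $z_i^{\rm T}g_{b-1}^{-1}z_i\ge\epsilon\lambda_b$. Put $\rho=\ell^{-1/2}\log^4n$, and let $E_b$ denote expectation given the first $b-1$ batches.

**Lemma 2.** *Let $2\le b\le n^2$, $\|x_{b-1}\|\le\rho$ and $\lambda_b\le pJ/m_1$. Conditionally on the past, the following hold.*

*(a) A contact occurs with probability $\lambda_b\{1+O(n^{-c})\}$. Two or more occur with probability $O(\lambda_b^2)$. A contact that is not $\epsilon$-useful occurs with probability at most $(C\epsilon+n^{-c})\lambda_b$.*

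*(b) For $0<u\le1/h_b$,*

$$
E_b\#\{i:0<|r_i|\le uh_b\}\le Cu/m_b+n^{-c}\lambda_b .
$$

*Also,*

$$
E_bV_b=m_b^{-1}\{I+O(n^{-c})\}+O(n^{-c}\lambda_b),\qquad E_b\|V_b\|^2\le C/m_b+n^{-c}\lambda_b .
$$

*(c) We have*

$$
x_b=\{I-g_{b-1}^{-1}(I+R_b)\}x_{b-1}-\ell^{-1}g_{b-1}^{-1}(\zeta_b+\mu_b+d_b).\tag{7}
$$

*Here $R_b$ is determined by the past, and*

$$
\|R_b\|\le C\rho,\qquad E_b\mu_b=0,\qquad E_b\|\mu_b\|^2\le C\ell\rho,\qquad E_b\|d_b\|\le C\ell(\tau+\lambda_b\rho).
$$

*Proof.* Write $g=g_{b-1}$ and $\lambda=\lambda_b$. By (5), $\lambda\ge n^{-C}$. All counts and kernel sums are polynomially bounded, so the complements of overwhelming events are absorbed in the stated errors.

For a set $\mathcal I$ of at most two indices, let $x^{\mathcal I}(q)$ minimize

$$
\frac\ell2(x-x_{b-1})^{\rm T}g(x-x_{b-1})+\sum_{i\notin\mathcal I}(z_i^{\rm T}x-e_i)_+-q^{\rm T}x .
$$

Strong convexity gives

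$$
\|g^{1/2}\{x^{\mathcal I}(q)-x^{\mathcal I}(q')\}\|\le\|g^{-1/2}(q-q')\|/\ell .\tag{8}
$$

In particular, $x^{\mathcal I}$ is $(\lambda/\ell)$-Lipschitz. It equals $x_{b-1}$ at $q=\sum_{i\notin\mathcal I}z_i1(e_i\le z_i^{\rm T}x_{b-1})$. On the event of Lemma 1(a), therefore,

$$
\|x^{\mathcal I}(q)-x_{b-1}\|\le C\lambda\rho\qquad\text{whenever }\|q-\bar q\|\le C.\tag{9}
$$

(a) By the optimality conditions, $x_b=x^{\{i\}}(q_b-\theta z_i)$ for some $\theta\in[0,1]$, with $\theta=0$ if $r_i>0$ and $\theta=1$ if $r_i<0$. Observation $i$ is a contact exactly when

$$
z_i^{\rm T}x^{\{i\}}(q_b-z_i)\le e_i\le z_i^{\rm T}x^{\{i\}}(q_b).\tag{10}
$$

Replacing $q_b$ by $\bar q$ moves the endpoints by $O(n^{-c}\lambda/\ell)$, and makes them independent of $e_i$ given $Z_i$.

By (8), the function $\theta\mapsto-z_i^{\rm T}x^{\{i\}}(\bar q-\theta z_i)$ has derivative between $0$ and $z_i^{\rm T}g^{-1}z_i/\ell$. This already bounds the expected number of contacts by $C\lambda$. The same bound holds for the reduced batch at any fixed $q$ in the range of (9).

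The derivative attains its upper value whenever the reduced fit has no contact. For each $\theta$ this has probability $1-O(\lambda)$. Integrating over $\theta$, and then over $e_i$, gives for any function $0\le\psi\le1$

$$
E_b\sum_i\psi(z_i)1(r_i=0)=\frac n\ell E\{f_Z\psi(z)z^{\rm T}g^{-1}z\}+O(n^{-c}\lambda).
$$

For $\psi=1$ the main term is $\operatorname{tr}g^{-1}=\lambda$. For the indicator of $z^{\rm T}g^{-1}z<\epsilon\lambda$ it is at most $C\epsilon\lambda$.

Finally, $x_b$ is within $C\lambda/\ell$ of $x^{\{i,j\}}(\bar q)$. A given pair therefore consists of two contacts with probability at most $C(\lambda/n)^2$. Summing over pairs completes (a).

(b) A nonzero $r_i$ is the signed distance from $e_i$ to the interval (10). Hence, for $0<t\le1$,

$$
n\Pr(0<|r_i|\le t\mid Z_i,\text{past})=2nf_{Z_i}t\{1+O(\rho+t)\}+O(n^{-c}\lambda).
$$

This gives the count bound. Integrating it against $-dK_i(t/h_b)$ gives the mean of $V_b$, since the range $t>h_b\log n$ is negligible. It also bounds the diagonal terms of the second moment. Comparison with $x^{\{i,j\}}(\bar q)$ bounds the sum of the off-diagonal terms by $C(m_b^{-1}+\lambda)^2$.

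(c) The optimality condition is $\ell g(x_b-x_{b-1})=-S^\circ$, where $S^\circ$ is a subgradient of the batch objective at $x_b$. The conditional mean of $S_b(x_{b-1})-S_b(0)$ is $\ell(I+R_b)x_{b-1}$ with $\|R_b\|\le C\rho$. Let $\mu_b$ be the centered part of this difference. Its second moment is at most $C\ell\rho$.

What remains is $d_b=\{S_b(0)-\zeta_b\}+\{S^\circ-S_b(x_{b-1})\}$. The first bracket is $O(\ell\tau)$ by (4) and Lemma 1(a). By (9), the second involves only observations with $|e_i-z_i^{\rm T}x_{b-1}|\le C\lambda\rho$. Their expected number is $O(\ell\lambda\rho)$. ∎

**Lemma 3.** *Suppose $g_1$ is positive definite, and that $k\ge p$ batches with indices at least $t$ contain an $\epsilon$-useful contact, where $0<\epsilon\le1$. After these batches, $\operatorname{tr}g^{-1}\le C\epsilon^{-p}/m_t$ and $\operatorname{tr}g^{-1}\le C_\epsilon/(km_t)$.*

*Proof.* Each such batch replaces $g$ by a matrix at least $g'=g+mzz^{\rm T}$, where $m=cm_t$. Let $s_1\ge\dots\ge s_p$ be the eigenvalues of $I+mg^{-1}$, put $s_{p+1}=1$, and define $s_i'$ from $g'$ in the same way. The determinant lemma gives

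$$
\prod_{i\le p}\frac{s_i'}{s_i}=\frac{1+mz^{\rm T}(g+mI)^{-1}z}{1+mz^{\rm T}g^{-1}z}\le\frac C{\epsilon s_1}.
$$

Thus $\prod_{i\le p}s_i'/s_{i+1}\le C/\epsilon$. By interlacing, each factor is at least one, so $s_i'\le(C/\epsilon)s_{i+1}$. Further positive semidefinite additions only decrease the $s_i$. After $p$ such batches $s_1\le(C/\epsilon)^p$, which is the first bound.

From then on $m\lambda\le C_\epsilon$, where $\lambda=\operatorname{tr}g^{-1}$. Each further useful contact lowers $\lambda$ by at least

$$
\frac{mz^{\rm T}g^{-2}z}{1+mz^{\rm T}g^{-1}z}\ge c_\epsilon m\lambda^2 .
$$

It therefore raises $1/\lambda$ by at least $c_\epsilon m$, which gives the second bound. ∎

**Localization.** Extend the stream to $n^2$ batches. Work on the event that Lemma 1(c) holds and $\|x_1\|\le\ell^{-1/2}\log n$. Stop after a batch that violates Lemma 1(a), or before the first batch $b$ with $\Lambda_b>\log^2n$. Until then, (9), Lemma 1(a) and the optimality condition give inductively

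$$
(I+g_{b-1}^{-1})x_b=x_{b-1}+O(\lambda_b\ell^{-1/2}\log n).
$$

Hence $\|x_b\|\le C\ell^{-1/2}\log^3n\le\rho$, and Lemma 2 applies at every step. Expectations below refer to this stopped process.

Let $\omega_n\to\infty$ be any sequence with $\omega_n\le\log J$, and put $b_0=\lceil\omega_nL\rceil$.

**Lemma 4.** *(a) The expectations of $\Lambda_{2b}-\Lambda_b$ and of the number of contacts in batches $b+1,\dots,2b$ are at most $C(1+v_b^{1/2})$.*

*(b) Whp the process is not stopped, and*

$$
\|g_b/b-I\|\le v_b^{-2/5}+n^{-c}\qquad(b_0\le b\le n^2).\tag{11}
$$

*Proof.* (a) Fix $\epsilon$ so small that an $\epsilon$-useful contact has conditional probability at least $\lambda_j/2$ in batch $j$. The expected increase of $\Lambda$ up to the $k$th batch of the block with such a contact is at most $2k$. By Lemma 3, the rest of the block contributes at most $Cb/(km_b)=Cv_b/k$. Take $k=p+\lceil v_b^{1/2}\rceil$. The bound for contacts then follows from Lemma 2(a).

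(b) Let $b\ge L$, so that $m_b\le b$, and sum (5) up to $b$. By (a) and summation over dyadic blocks, $g_1$ and the contact terms have expected norm at most $Cm_bv_b^{1/2}=Cbv_b^{-1/2}$.

By Lemma 2(b) and $\Lambda_b\le\log^2n$, the compensator of $\sum_{2\le j\le b}m_jV_j$ is $b\{I+O(n^{-c})\}$ before stopping. Its martingale part has second moment at most $Cbm_b=Cb^2/v_b$.

Apply the Markov and Doob inequalities at $b=2^ib_0$. The probability that (11) fails before stopping is at most $C\sum_{i\ge0}v_{2^ib_0}^{-1/10}\to0$.

On the event (11),

$$
\Lambda_b-\Lambda_{b_0}=p\log(b/b_0)+o(1)\tag{12}
$$

uniformly in $b$. Part (a) gives $\Lambda_{b_0}=O_P(\log n)$. So whp $\Lambda$ does not reach $\log^2n$, and no stop occurs. ∎

Let $t_1<t_2<\dots$ be the batches after the first that contain a contact, and put $t_k=1$ for $k\le0$. The next lemma shows that early contacts come in generations of $p$.

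**Lemma 5.** *There are independent standard exponential variables $\mathcal E_1,\mathcal E_2,\dots$, independent of the first batch, and an integer $j_*=J+O(\log\log J)$, such that whp, for $1\le k\le pj_*$,*

$$
\Lambda_{t_k}=\mathcal E_1+\dots+\mathcal E_k+O(n^{-c}),\qquad \log t_k=(1-\gamma^{\lceil k/p\rceil})\log L+O(\log J),\tag{13}
$$

$$
\lambda_b\le J^C/m_{t_{k-p}}\qquad\text{for }b>t_{k-1}.\tag{14}
$$

*In addition, $LJ^{-C}\le t_{pj_*}\le L$ whp.*

*Proof.* **Step 1: a Poisson clock.** Let $\pi_b$ be the conditional probability of a contact in batch $b$. Assign to successive batches adjacent intervals of lengths

$$
-\log(1-\pi_b)=\lambda_b\{1+O(n^{-c})\}.
$$

Take a unit Poisson process independent of the first batch, with gaps $\mathcal E_k$. Declare a contact when the interval contains a Poisson point, and then draw the batch from its conditional law given that decision. This construction preserves the law of the stream.

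Whp, the first $\lceil2pJ\rceil$ gaps all exceed $J^{-2}$ and have sum $O(J)$. The intervals have length $O(n^{-c})$, so the first part of (13) follows.

By Lemma 2(a), whp each of the corresponding batches has a single contact, and that contact is $J^{-2}$-useful. Lemma 3 gives (14) for $k>p$, and Lemma 1(c) gives it for $k\le p$.

**Step 2: observations that are not contacts.** Let $b_1=\lfloor LJ^{-8}\rfloor$, so that $v_{b_1}\le J^{-4}$. By Lemma 2(b), the expected number of observations in batches $2\le b\le b_1$ with $0<|r_i|\le h_bv_b^{-1/2}$ is at most

$$
C\sum_{b\le b_1}v_b^{1/2}/b+n^{-c}\to0 .
$$

Let $V_b'$ be the part of $V_b$ with $|r_i|>h_bv_b^{-1/2}$. The count bound and the Gaussian tail give $E_b\|V_b'\|\le Cv_b(m_b^{-1}+n^{-c}\lambda_b)$. Therefore

$$
E\sum_{2\le b\le b_1}m_b\|V_b'\|/b\le CJ^{-4}.
$$

By Markov's inequality, whp

$$
\sum_{2\le j\le b}m_j\|V_j\|\le bJ^{-2}\qquad\text{for all }b\le b_1.\tag{15}
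$$

**Step 3: the contact times.** Step 1 gives

$$
J^{-2}/2\le\Lambda_{t_k}-\Lambda_{t_{k-1}}\le t_kJ^C/m_{t_{k-p}},
$$

so $t_k\ge J^{-C}m_{t_{k-p}}$.

For an upper bound, put $t=\min(t_k,b_1)$. Choose a unit vector orthogonal to the covariates $z$ of the contacts with positive index in $\{k-p+1,\dots,k-1\}$. There are at most $p-1$ of these. Evaluating $g_{t-1}$ on that vector, and using (5) and (15), gives

$$
1/\lambda_t\le CJm_{t_{k-p}}+tJ^{-2}.
$$

Since $\lambda_b$ is nonincreasing, $(t-1)\lambda_t\le\Lambda_t\le CJ$. It follows that $t\le CJ^2m_{t_{k-p}}$.

Recall that $m_t/L=(t/L)^\gamma$. As long as this upper bound is below $b_1$, we have shown that

$$
|\log(t_k/L)-\gamma\log(t_{k-p}/L)|\le C_1\log J
$$

for a constant $C_1$. With $C_2=C_1/(1-\gamma)$, induction gives

$$
|\log(t_k/L)+\gamma^{\lceil k/p\rceil}\log L|\le C_2\log J .
$$

Let $j_*$ be the largest $j$ with $\gamma^j\log L\ge(C_2+9)\log J$. For $k\le pj_*$ the upper bounds are at most $LJ^{-9}<b_1$, so the induction is valid throughout. The remaining claims follow from the definition of $j_*$ and $\log L\asymp\log n$. ∎

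### B. Proofs of Theorems 1 and 2 and Corollary 1

Let $\Pi_b=(I-g_{b-1}^{-1})\cdots(I-g_1^{-1})$, so that $\Pi=A^{-1}\Pi_BA$. Whp every factor is a positive definite contraction, and $\sum_b\lambda_b^2\le n^{-c}$. Hence

$$
\log\det\Pi_b=-\Lambda_b+o(1),\qquad \det\Pi_b\le\sigma_{\min}(\Pi_b)\le\|\Pi_b\|\le1.\tag{16}
$$

**Proof of Theorem 2.** If $\kappa<1-\gamma$, then $\Lambda_B\le pBJ/L^{1-\gamma}\to0$, so $\Pi\to I$.

If $1-\gamma^j<\kappa<1-\gamma^{j+1}$, then (13) gives $t_{pj}<B$ whp. Applying (14) with $k=pj+1$ gives

$$
\Lambda_B-\Lambda_{t_{pj}}\le BJ^CL^{-(1-\gamma^{j+1})}\to0 .
$$

Thus $\det\Pi=\prod_{k\le pj}e^{-\mathcal E_k}+o_P(1)$. The variables $e^{-\mathcal E_k}$ are uniform, which proves (i).

There are $O(\log J)$ dyadic blocks between $LJ^{-C}$ and $b_0$. By Lemma 4(a), they contribute $O_P(\log J)$ to $\Lambda$. Combining this with (12) and (13), for $B\ge L$,

$$
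\Lambda_B=p\log(B/L)+\sum_{k\le pj_*}\mathcal E_k+O_P(\log J).\tag{17}
$$

The central limit theorem and (16) prove (ii). ∎

**Proof of Theorem 1.** Equation (17), applied at $b_0$, gives $\Lambda_{b_0}=pJ\{1+o_P(1)\}$. By (16), for all $b\le b_0$,

$$
(\log n)^{-p/\log(1/\gamma)-o_P(1)}\le\sigma_{\min}(\Pi_b)\le\|\Pi_b\|\le1.\tag{18}
$$

For $B>b_0$, (11) gives

$$
B\Pi_B=\{I+o_P(1)\}\,b_0\Pi_{b_0}.\tag{19}
$$

These relations prove the lower bound on the singular values. They also give $\|\Pi\|\le C\omega_n\min(1,L/B)$ whp. Since $\omega_n$ may diverge arbitrarily slowly, the $O_P$ bound follows.

We now prove (3). In the martingale bounds below, we also stop when a whp bound on a predictable coefficient first fails.

For $b=\min(B,b_0)$, iterating (7) gives

$$
x_b=\Pi_bx_1-\Pi_b\sum_{j=2}^b\Pi_j^{-1}g_{j-1}^{-1}\{R_jx_{j-1}+(\zeta_j+\mu_j+d_j)/\ell\}.
$$

The matrices $\Pi_j^{-1}$ are predictable and, by (18), bounded by a power of $\log n$. Up to such powers, the martingale part of the sum has second moment $O(\sum_j\lambda_j^2/\ell)$. The other terms have expected norm $O\{\sum_j\lambda_j(\rho^2+\tau+\lambda_j\rho)\}$. Therefore

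$$
x_b=\Pi_bx_1+O_P(n^{-c}\ell^{-1/2})=\Pi_bx_1+o_P(\|\Pi_bx_1\|).\tag{20}
$$

*Case $B\le b_0$.* If $B\le L^{1/4}$, then $\Pi_B\to I$. Otherwise $x_{\rm or}=O_P(n^{-c}\ell^{-1/2})$. In both situations $(I-\Pi_B)x_{\rm or}=o_P(\|\Pi_Bx_1\|)$, so (20) gives (3).

*Case $B>b_0$.* For $b>b_0$, rewrite (7) as

$$
bx_b=(I+D_b)(b-1)x_{b-1}-bg_{b-1}^{-1}(\zeta_b+\mu_b+d_b)/\ell .
$$

By (11), the predictable matrices $D_b$ satisfy

$$
\sum_{b_0<b\le B}\|D_b\|\le C\sum_{b_0<b\le B}(v_b^{-2/5}+n^{-c})/b=o(1),
$$

and $bg_{b-1}^{-1}=I+o(1)$ uniformly. All partial products of the $I+D_b$, and their inverses, are therefore $I+o(1)$. Iterating as before and using Lemma 2(c),

$$
Bx_B=\{I+o_P(1)\}b_0x_{b_0}-\ell^{-1}\sum_{b_0<b\le B}\zeta_b+o_P\{(B/\ell)^{1/2}\}+O_P(B\tau+\rho\log n).
$$

The last term is $o_P\{(B/\ell)^{1/2}\}$, because $N\tau^3\to0$ and $B\ge n^\delta$. The omitted sum $\ell^{-1}\sum_{b\le b_0}\zeta_b$ is $O_P\{(b_0/\ell)^{1/2}\}$, which is negligible relative to $\|b_0\Pi_{b_0}x_1\|$ by (18). Lemma 1(b), (19) and (20) now give

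$$
x_B=\Pi_Bx_1+x_{\rm or}+o_P\{\|\Pi_Bx_1\|+(B\ell)^{-1/2}\}.
$$

The singular value bounds show that $\Pi_Bx_{\rm or}=o_P(\|\Pi_Bx_1\|)$. This proves (3).

If $B/L^2\to\infty$, then $\sqrt B\|\Pi\|\to0$ in probability, which gives (i).

For (ii), first let $B\to\infty$. Then $\sqrt B\,\sigma_{\min}(\Pi)\to\infty$ in probability. For $B\le L^{1/4}$ this holds because $\Pi\to I$. For larger $B$ it follows from the singular value bound with an exponent slightly below $a$. The first term of (3) therefore dominates and diverges on the oracle scale.

Along a subsequence with $B$ constant, $x_B=x_1+o_P(\ell^{-1/2})$. By Lemma 1(b), this differs from $x_{\rm or}$ by a nondegenerate term of order $\ell^{-1/2}$. ∎

**Proof of Corollary 1.** Part (i) follows from (20), Lemma 1(b) and Theorem 2(i).

For (ii), let $c_n=\{\log(\sqrt B/L)+J\}/\sqrt J$. Along a subsequence with $B<L$, we have $c_n\to-\infty$, and equivalence fails by Theorem 1(ii).

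For $B\ge L$, expansion (3) shows that equivalence holds exactly when $\sqrt B\,\Pi\to0$ in probability. By Theorem 2(ii),

$$
\log(\sqrt B\,\Pi)=\sqrt J\,(W_n-c_n),\qquad W_n\Rightarrow N(0,1).
$$

This tends to $-\infty$ in probability if and only if $c_n\to+\infty$. ∎

### C. Proof of Theorem 3

Let $\Psi(\beta)=E\{Z1(Y^*\le Z^{\rm T}\beta)\}$, which is the gradient of a convex function. For small $u$, its Jacobian has eigenvalues of order $u$ on the unit ball around $\beta_0(u)$. By (4), $\Psi\{\beta_0(u)\}=uEZ+O(u^2)$. Hence the equation $\Psi(\beta)=uEZ$ has a solution $\beta^\dagger(u)=\beta_0(u)+O(u)$.

Conditions (C1) and (C2) bound $\|\beta^\dagger(2u)-\beta^\dagger(u)\|$ by a constant $C_0$. Choose $R\ge C_0+1$ so large that the first ball contains its target.

For $\|\beta-\beta^\dagger(u)\|\le2R$, monotonicity and local strong convexity give

$$
\{\Psi(\beta)-uEZ\}^{\rm T}\{\beta-\beta^\dagger(u)\}\ge c_Ru\|\beta-\beta^\dagger(u)\|^2 .
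$$

By (C2), the stochastic gradient has second moment at most $C_Ru$ there. If the ball contains the target, the mean squared errors $a_i$ within that stage satisfy

$$
a_{i+1}\le(1-2c_RR'/i)a_i+C_RR'^2/(ui^2).
$$

For $R'\ge1/c_R$, induction gives $a_i\le C/(ui)$.

The stage at level $2^j\tau$ thus ends farther than one from its target with probability at most $C2^{-j/2}\nu^{-9/10}$. Otherwise the next ball contains the next target. These probabilities sum to $o(1)$. Since $\tau=o(\nu^{-1/2})$, the last stage gives $\bar\beta-\beta_0=O_P(\nu^{-9/20})$.

Conditionally on $\bar\beta$, a bias and variance calculation gives

$$
\|\hat\Gamma-\Gamma\|/\tau=O_P\{w+\nu^{-9/20}+(N_0\tau w)^{-1/2}\}=O_P(\nu^{-3/10}).
$$

Steps 1 and 2 use $O(N_0)=o(N)$ observations. Let $\bar S_0$ be the average in Step 3 with $\beta_0$ in place of $\bar\beta$. A further conditional mean and variance calculation gives

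$$
\bar S=\bar S_0+\Gamma(\bar\beta-\beta_0)+\tau\,O_P\big(\|\bar\beta-\beta_0\|^2+\nu^{-1/2}\|\bar\beta-\beta_0\|^{1/2}\big).
$$

It follows that $\check\beta=\beta_0-\Gamma^{-1}\bar S_0+o_P(\nu^{-1/2})$. Centering $\bar S_0$ and including the $o(N)$ omitted observations changes this expression by $o_P(\nu^{-1/2})$. The result is the oracle expansion in Lemma 1(b). ∎
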